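# A Conditional Dichotomy for Median Hyperplane Location Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *anchored median hyperplane problem* asks for a hyperplane in $\mathbb{R}^n$ that contains $k\ge 0$ prescribed affinely independent points and minimizes the weighted sum of distances to $N$ further points. Let $n$ be fixed and $n-k\ge2$. Enumerating the candidates solves the problem in $O(N^{n-k})$ time.

We determine when this exponent can be improved, for fixed rational anchors and every norm that is semialgebraic over $\mathbb{Q}$. If the dual norm is polyhedral on the feasible normal vectors, linear time suffices. In every other case there is no $O(N^{n-k-\varepsilon})$ algorithm, unless Max-SAT with clauses of unrestricted length can be solved exponentially faster than by exhaustive search. Under this hypothesis, the classical $O(N^2)$ algorithm for the weighted Euclidean median line has the optimal exponent. Without any hypothesis, deterministic algorithms that access the norm and its dual only through an oracle need $\Omega(N^{n-k})$ evaluations, even for smooth norms.

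## 1. Introduction

A hyperplane that minimizes the weighted sum of distances to $N$ points in $\mathbb{R}^n$ is called a *median hyperplane*. It is *anchored* if it is required to contain a given set $\mathcal{P}$. This paper concerns the time needed to find such a hyperplane when $n$ is fixed and distances are measured by a norm.

The problem is studied as orthogonal $L_1$ regression in *statistics*, as line location in *operations research* [W], and as linear $L_1$ approximation in *computational geometry*; see the surveys [KM] and [MS]. For weighted points in the Euclidean plane, Megiddo and Tamir [MT] gave an $O(N^2\log N)$ algorithm, soon improved to $O(N^2)$ [LC], [YKII]. In $\mathbb{R}^n$ the bound is $O(N^n)$ [HII⁺]. To our knowledge these exponents have not been improved, and the best lower bound in the plane is still $\Omega(N\log N)$ [YKII]. For polyhedral norms the problem takes only linear time [MS], and Euclidean solutions can be approximated in near-linear time [H].

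Schöbel [S] treated arbitrary norms and anchors. If $\mathcal{P}$ contains $k$ affinely independent points, and no more, some optimal hyperplane passes through $n-k$ of the data points. For smooth norms all optimal hyperplanes do. This gives an $O(N^{n-k+1})$ algorithm when the norm can be evaluated in constant time, and standard techniques reduce the bound to $O(N^{n-k})$ for $n-k\ge2$. The remaining question is whether the enumeration of candidates can be avoided.

In this paper we answer this question for $n-k\ge 2$, fixed rational anchors, and all norms that are semialgebraic over $\mathbb{Q}$, under a hypothesis on Max-SAT stated in Section 2. The optimal exponent is $1$ if the dual norm is polyhedral on the feasible normal vectors, and $n-k$ otherwise (Theorems 1 and 2). The unrestricted case $k=0$ is included. A single curved arc on the dual unit sphere forces the full exponent, so a norm whose unit ball is the product of a disk and a cube is as hard as the Euclidean norm. For norms given by an oracle we prove the matching deterministic lower bound unconditionally (Theorem 3).

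The main tool is a sum of $O(N)$ absolute values in $m$ variables that lies above the square of *one* linear form and touches it on a grid of $N^m$ points. Its underlying pattern of tilted hyperplane families comes from the zonotopes with large planar sections of Bern et al. [BEG⁺] and Rörig, Witte, and Ziegler [RWZ]. Those constructions produce many vertices. Here we need all of them to be exactly tied, and the ties must be broken in a prescribed way.

The closest hardness results we know concern zonotope containment [FGHS] and norm maximization over zonotopes [DFG⁺]. The latter paper also perturbs a selecting function and uses a Taylor expansion of the norm. Both let the dimension grow and determine the exponent only up to a constant factor.

## 2. The Anchored Median Hyperplane Problem

Let $\gamma$ be a norm on $\mathbb{R}^n$, with distance $d$ and dual norm $\gamma^0(s)=\max\{\langle s,x\rangle:\gamma(x)\le1\}$. Let $\mathcal{P}$ be a finite set, possibly empty. The input is a family $\mathcal{Q}$ of $N$ points, not necessarily distinct, with weights $w_q>0$. The problem is

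$$\text{(AMH)}\qquad \min\ f(H)=\sum_{q\in\mathcal{Q}}w_q\,d(H,q)\quad\text{over all hyperplanes }H\supseteq\mathcal{P}.$$

Let $k$ be the maximum number of affinely independent points of $\mathcal{P}$. We assume throughout that

$$m:=n-k\ge2 .$$

We regard $n$, $\mathcal{P}$, and $\gamma$ as fixed, and constants may depend on them.

The hyperplane $H_{s,b}=\{x:\langle s,x\rangle+b=0\}$ is feasible if and only if $(s,b)$ lies in the $(m+1)$-dimensional space

$$V=\{(s,b):\langle s,p\rangle+b=0\text{ for all }p\in\mathcal{P}\}.$$

Let $S=\{s:(s,b)\in V\text{ for some }b\}$ be the space of feasible normal vectors. By the distance formula of [M] and [PC],

$$f(H_{s,b})=\frac{\Phi(s,b)}{\gamma^0(s)},\qquad \Phi(s,b)=\sum_{q\in\mathcal{Q}}w_q\,|\langle s,q\rangle+b|. \tag{1}$$

We call $\gamma^0$ *polyhedral on $S$* if it is the maximum of finitely many linear functions there. For $k\le1$ this means that the unit ball of $\gamma$ is a polytope. The following upper bounds are essentially known; compare [HII⁺], [MS], and [S].

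**Lemma 1.** *Problem (AMH) can be solved with $O(N^m)$ arithmetic operations, comparisons, and evaluations of $\gamma^0$. If $\gamma^0$ is polyhedral on $S$, it can be solved in $O(N)$ time.*

*Proof.* If $\Phi$ vanishes at a nonzero point of $V$, linear algebra finds a hyperplane of value zero. Otherwise $\{\Phi\le1\}$ is a polytope in $V$, and we must maximize the convex function $\gamma^0(s)$ over it. The maximum is attained at a vertex. Every vertex lies on a line of the central arrangement given by $\langle s,q\rangle+b=0$, $q\in\mathcal{Q}$.

Each such line appears as a vertex of an affine arrangement in one of the $m+1$ coordinate charts of $V$. These arrangements can be built in $O(N^m)$ time [EOS], [ESS]. After merging coincident hyperplanes, we traverse the cells and update the affine function representing $\Phi$ in constant time per step. This gives $\Phi$ at all vertices.

If $\gamma^0(s)=\max_{x\in X}\langle s,x\rangle$ on $S$ with $X$ finite, it suffices to minimize $\Phi$ over $\{(s,b)\in V:\langle s,x\rangle=1\}$ for each $x\in X$. This is $L_1$ regression with a fixed number of unknowns, which takes linear time [Z]. □

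Our conditional bounds use the following assumption.

**Max-SAT Hypothesis.** *There is no $\varepsilon>0$ such that, given $\mu$ clauses of arbitrary length on $\nu$ Boolean variables, the minimum number of violated clauses can be computed in time $2^{(1-\varepsilon)\nu}(\mu+\nu)^{O(1)}$.*

It follows from the same assumption for CNF satisfiability, formulated in [CDL⁺]. The unrestricted clause length matters. Subexponential algorithms for clauses of fixed length were announced in 2026, whereas the assumption of [CDL⁺] remains open; see [MBD⁺, Section 1.2].

Our reduction is deterministic and uses integers with $O(\log N)$ digits. It therefore applies to the word RAM and the real RAM, with or without randomization, provided the hypothesis is read in the same model.

## 3. Sums of Absolute Values Touching a Parabola

Let $K\ge m$ be an integer, and put $Z=[0,K]^m$ and $\Gamma=Z\cap\mathbb{Z}^m$. A *hinge sum of size $M$* is a function

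$$G(z)=A(z)+\sum_{i=1}^M|f_i(z)|,\qquad z\in Z,$$

where $A$ and the *terms* $f_i$ are affine linear. Its *height* is the sum of the absolute values of all coefficients of $A,f_1,\dots,f_M$. Lipschitz constants refer to the norm $|\cdot|_1$.

Nonnegative combinations of hinge sums are hinge sums. If $g$ is a convex piecewise linear function of one variable and $\ell$ is a linear form, then $g\circ\ell$ is a hinge sum with one term for each breakpoint of $g$ in $\ell(Z)$.

Write $\|t\|$ for the distance from $t$ to the nearest integer, and define

$$\varphi(t)=t^2+\|t\|(1-\|t\|),\qquad \psi(t)=t^2-\|t\|^2 .$$

The function $\varphi$ interpolates $t^2$ linearly between consecutive integers, and $\psi(t)=\max_{i\in\mathbb{Z}}(2it-i^2)$. Both are convex and piecewise linear.

With $B=16(K+1)$, define linear forms recursively by

$$r_m=0,\qquad \tau_j=z_j+r_j,\qquad r_{j-1}=\tau_j/B .$$

On $Z$, induction gives $0\le r_j\le\frac1{16}$ and $0\le\tau_j\le K+1$. The form $\tau:=\tau_1=\sum_jB^{1-j}z_j$ is injective on $\Gamma$. Put $\beta=B^{2-2m}/8$.

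**Lemma 2.** *The function*

$$F(z)=\sum_{j=1}^mB^{2-2j}\Big(\tfrac34\varphi(z_j)+\tfrac14\psi(z_j+4r_j)\Big)$$

*is a hinge sum of size $O(K)$ and height $O(K^2)$. It satisfies $F=\tau^2$ on $\Gamma$, and*

$$F(z)\ge\tau(z)^2+\beta\sum_{j=1}^m\|z_j\|\qquad\text{for all }z\in Z.$$

*Proof.* Each summand has $O(K)$ breakpoints, with bounded slope increments and at positions of order at most $K$. This gives the size and the height.

Let $t\in\mathbb{R}$, $0\le r\le\frac1{16}$, and $a=\|t\|$. Expanding the squares gives

$$\tfrac34\varphi(t)+\tfrac14\psi(t+4r)-\big((t+r)^2-r^2\big)=\tfrac34a(1-a)+4r^2-\tfrac14\|t+4r\|^2 .$$

If $a=0$, then $\|t+4r\|=4r$ and the right side vanishes. In general $\|t+4r\|\le a+4r$, so the right side is at least $a(\frac34-a-2r)\ge a/8$.

Apply this with $t=z_j$ and $r=r_j$, multiply by $B^{2-2j}$, and add. Since $r_j=\tau_{j+1}/B$ for $j<m$ and $r_m=0$, the sum $\sum_jB^{2-2j}(\tau_j^2-r_j^2)$ telescopes to $\tau^2$. □

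Because $F-\tau^2$ grows linearly away from the grid, its values on the grid can be perturbed. The perturbation need not be convex.

**Lemma 3.** *There is a constant $c>0$ with the following property. Let $\Lambda\ge1$, let $R$ be a hinge sum of size $M$ and height at most $\Lambda$, and let $T$ be a quadratic form whose coefficients have absolute value at most $\Lambda$. Put $D=R-T$. For $0<\eta\le c\beta/(\Lambda K)$ there is a hinge sum $G$ of size $M+O(K)$ and height $O(K^2)$ such that $G=\tau^2+\eta D$ on $\Gamma$, and*

$$G(z)\ge\tau(z)^2+\eta\max\{D(z),D(z^*)\}\qquad\text{for all }z\in Z,$$

*where $z^*$ is a point of $\Gamma$ nearest to $z$.*

*Proof.* Completing each mixed term to a square, write

$$-T(z)=\sum_{i<j}a_{ij}(z_i+\sigma_{ij}z_j)^2+\sum_ja_jz_j^2,$$

where $a_{ij}\ge0$, $\sigma_{ij}=\pm1$, and all $a_{ij}$ and $|a_j|$ are $O(\Lambda)$. Define

$$\hat D=R+\sum_{i<j}a_{ij}\,\varphi(z_i+\sigma_{ij}z_j)+\sum_ja_j\,\varphi(z_j),\qquad G=F+\eta\hat D .$$

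Then $\hat D=D$ on $\Gamma$. For small $c$, the total coefficient $\frac34B^{2-2j}+\eta a_j$ of $\varphi(z_j)$ is positive. Hence $G$ is a hinge sum of the stated size and height.

Both $D$ and $\hat D$ have Lipschitz constant $O(\Lambda K)$ on $Z$. For small $c$, both $\eta D$ and $\eta\hat D$ therefore have Lipschitz constant at most $\beta/2$. As $\sum_j\|z_j\|=|z-z^*|_1$, Lemma 2 gives

$$G(z)-\tau(z)^2\ \ge\ \eta D(z^*)+\tfrac{\beta}{2}|z-z^*|_1\ \ge\ \eta D(z). \qquad\square$$

Next we obtain the square $\tau^2$ from the denominator of (1). Suppose that $u,v\in S$ satisfy

$$\gamma^0(u+tv)=c_0+c_1t+c_2t^2+O(|t|^3)\quad\text{as }t\to0,\qquad c_2>0. \tag{2}$$

Then $u$ and $v$ are linearly independent, and $c_0>0$. Fix a basis $y_j=(s_j,b_j)$, $0\le j\le m$, of $V$ with $s_0=u$ and $s_1=v$. For $0<\rho\le1/K$ put

$$y(z)=(s(z),b(z))=y_0+\rho\,\tau(z)\,y_1+\rho^3\sum_{j=2}^mz_jy_j,\qquad z\in\mathbb{R}^m .$$

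This is an affine bijection onto an affine hyperplane of $V$ that misses the origin. Thus every affine linear function of $z$ equals $\lambda(y(z))$ for a unique linear function $\lambda$ on $V$. Define

$$C=\frac1{c_2\rho^2},\qquad E(z)=C\gamma^0(s(z)),\qquad A_0(z)=C\big(c_0+c_1\rho\,\tau(z)\big).$$

On $Z$ we have $\gamma^0(s(z))=\gamma^0(u+\rho\tau(z) v)+O(\rho^3K)$, so (2) gives

$$E=A_0+\tau^2+O(\rho K^3)\qquad\text{on }Z. \tag{3}$$

The constant term of $A_0$ is very large. We use it to confine the minimum to $Z$.

**Lemma 4.** *There is a constant $c>0$ with the following property. Let $G$ be a hinge sum of size $M$ and height at most $\Lambda$, where $\Lambda\ge1$, and let $\rho\le c/(\Lambda K)$. Then there are linear functions $\lambda_1,\dots,\lambda_{M+2m}$ on $V$ such that*

$$\Delta(z):=\sum_i|\lambda_i(y(z))|-E(z)$$

*equals $G+A_0-E$ on $Z$ and satisfies*

$$\Delta(z)\ge\Delta(z')+|z-z'|_1\qquad\text{for all }z\in\mathbb{R}^m,$$

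*where $z'$ is the point of $Z$ nearest to $z$.*

*Proof.* Write $G=A+\sum_i|f_i|$ and $A+A_0=a_0+\sum_ja_jz_j$. For small $c$ we have $a_0\ge c_0C/2$ and $a_j=O(1/\rho)$ for $j\ge1$. Put $\alpha=a_0/(mK)$. Since $\rho K\le c$,

$$\alpha\ge\frac{c_0}{2mc_2}\cdot\frac1{c\rho}.$$

In particular $\alpha>|a_j|$ for $j\ge1$ if $c$ is small. The function

$$\Psi(z)=\sum_{j=1}^m\big((\alpha+a_j)|z_j|+\alpha|K-z_j|\big)$$

equals $A+A_0$ on $Z$ and satisfies $\Psi(z)\ge\Psi(z')+\alpha|z-z'|_1$ everywhere.

Let the $\lambda_i$ correspond to $f_1,\dots,f_M$ and the $2m$ terms of $\Psi$. Then $\Delta=\Psi+\sum_i|f_i|-E$. On $\mathbb{R}^m$, the function $\sum_i|f_i|-E$ has Lipschitz constant at most $\Lambda+O(C\rho)=O(1/\rho)$. For small $c$ this is at most $\alpha-1$. □

Any linear functions $\lambda_i$ on $V$ can be turned into data points as follows.

- If $k\ge1$, fix $p\in\mathcal{P}$. On $V$ we have $b=-\langle s,p\rangle$, so $\lambda_i(s,b)=\langle s,x_i\rangle=\langle s,p+x_i\rangle+b$ for some $x_i\in S$. Take the point $p+x_i$ with weight $1$.
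- If $k=0$, write $\lambda_i(s,b)=\langle s,x_i\rangle+\omega_ib$. *Provided that* $\omega_i\ne0$, take the point $x_i/\omega_i$ with weight $|\omega_i|$.

In both cases $\Phi=\sum_i|\lambda_i|$. The multiples of the vectors $y(z)$ are dense in $V$, so homogeneity and (1) give

$$\min_Hf(H)<C\quad\Longleftrightarrow\quad\Delta(z)<0\ \text{ for some }z\in\mathbb{R}^m. \tag{4}$$

## 4. Median Hyperplanes and Curved Norms

We first express Max-SAT in the form required by Lemma 3. The grid will have about $2^\nu$ points, while the hinge sum has only about $2^{\nu/m}$ terms. Write $\mathrm{opt}$ for the minimum number of violated clauses.

**Lemma 5.** *For every $\varepsilon\in(0,1)$ there is $\delta\in(0,1)$ such that the following holds for large $\nu$. Given $\mu\le2^{\delta\nu}$ clauses of length at most $\delta\nu$ on $\nu$ variables, there are an integer $K\ge2^{\nu/m}$, a hinge sum $R$, and a quadratic form $T$ with*

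$$\Big|\min_{\Gamma}(R-T)-\mathrm{opt}\Big|\le\tfrac1{16}.$$

*Both $K$ and the size of $R$ are $O(2^{(1/m+\varepsilon)\nu})$. All coefficients have absolute value $2^{O(\nu)}$ and can be computed to $O(\nu)$ binary places in total time $2^{(1/m+\varepsilon)\nu}\nu^{O(1)}$.*

*Proof.* Put $h=\lceil1/\varepsilon\rceil$, $W=2^{h+1}$, $L=\lceil\nu/(mh)\rceil$, and $K=W^L$. Then $K=O(2^{(1/m+\varepsilon/2)\nu})$.

After adding dummy variables, divide the variables into blocks $(j,l)$ of $h$ variables each, where $1\le j\le m$ and $0\le l<L$. An assignment gives each block a value $x_{jl}\in\{0,\dots,W/2-1\}$. Its *code* is the point $z\in\Gamma$ with

$$z_j=\sum_{l}x_{jl}W^l .$$

For a code, the fractional part of $z_j/W^{l+1}$ lies in $[x_{jl}/W,\,(x_{jl}+\frac12)/W]$.

For $X\subseteq\{0,\dots,W/2-1\}$, define a $1$-periodic function $\chi_X:\mathbb{R}\to[0,1]$ as follows. It is $1$ at $x/W$ and $(x+\frac12)/W$ for $x\in X$, it is $0$ at the other multiples of $1/(2W)$ in $[0,1)$, and it is linear in between. For a code, $\chi_X(z_j/W^{l+1})$ is the indicator of $x_{jl}\in X$. Since $\chi_X$ is continuous and piecewise linear, its Fourier coefficient at $\xi\in\mathbb{Z}$ has modulus at most $\kappa(1+|\xi|)^{-2}$. Here $\kappa\ge1$ is an integer depending only on $h$.

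A clause is violated exactly when, in each block it meets, the block value lies in a certain set. On codes, its violation indicator is therefore a product

$$\prod_{i=1}^w\chi_{X_i}\big(z_{j_i}/W^{l_i+1}\big),\qquad w\le\delta\nu .$$

Let $U(z)$ be the sum of these products over all clauses. Then $U\ge0$ everywhere, and $U$ counts the violated clauses at each code.

Expand each product as a Fourier series indexed by $\xi\in\mathbb{Z}^w$. Keep only the terms with $p(\xi):=\prod_i(1+|\xi_i|)\le Y$, which is the usual hyperbolic cross truncation. Since $\sum_{\xi\in\mathbb{Z}^w}p(\xi)^{-3/2}\le5^w$, at most $5^wY^{3/2}$ terms are kept. The omitted coefficients have total modulus at most $(5\kappa)^wY^{-1/2}$.

Choose $Y=\big(32\,(10\kappa)^{\lceil\delta\nu\rceil}\big)^2$. Summing over the clauses and taking real parts gives

$$\Big|U(z)-\sum_{i=1}^Jg_i(\langle\theta_i,z\rangle)\Big|\le\tfrac1{32},\qquad g_i(t)=a_i\cos2\pi t+a_i'\sin2\pi t .$$

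Here $a_i^2+a_i'^2\le1$, and $J=O(2^{\kappa'\delta\nu})$ with $\kappa'$ depending only on $h$. We need this estimate only for integer $z$, so we may reduce $\theta_i$ modulo $1$ and assume $\theta_i\in[0,1)^m$. Choose a rational $\delta\in(0,1)$ with $2\kappa'\delta\le\varepsilon/2$.

As $4\pi^2<40$, the second derivative of $g_i(t)+20t^2$ lies between $0$ and $80$. Its linear interpolant $\hat g_i$ at the multiples of $1/(20J)$ is thus convex, with error at most $1/(40J^2)$. It has $O(JK)$ breakpoints in $[0,mK]$.

For $t\in\{0,\dots,K\}$, let $\iota(t)=0$ if $t$ is a coordinate of some code, and $\iota(t)=1$ otherwise. The sequence $t^2+\iota(t)$ has nonnegative second differences, so its linear interpolant $\hat g_0$ is convex. Put

$$R(z)=\sum_{i=1}^J\hat g_i(\langle\theta_i,z\rangle)+\mu\sum_{j=1}^m\hat g_0(z_j),\qquad T(z)=20\sum_{i=1}^J\langle\theta_i,z\rangle^2+\mu\sum_{j=1}^mz_j^2 .$$

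Then $R$ is a hinge sum of size $O(J^2K)$. On $\Gamma$, the function $R-T$ differs from $U+\mu\sum_j\iota(z_j)$ by at most $\frac1{32}+\frac1{40}<\frac1{16}$. The latter function has minimum $\mathrm{opt}$ on $\Gamma$, because it is at least $\mu$ at every point that is not a code.

Finally, the retained indices can be listed by depth-first search. All coefficients are explicit sums and products of rational numbers, powers of $1/\pi$, and trigonometric values at rational multiples of $\pi$. This gives the stated bounds on magnitude and time. □

Let $\mathcal{P}$ consist of rational points. We call $\gamma$ *curved* with respect to $\mathcal{P}$ if (2) holds for some rational $u,v\in S$, and $c_0,c_1,c_2$ can be computed to $t$ binary places in time polynomial in $t$. This is a condition at one point and in one direction.

**Theorem 1.** *Let $\mathcal{P}$ be rational, let $n-k\ge2$, and let $\gamma$ be curved with respect to $\mathcal{P}$. Assume the Max-SAT Hypothesis. Then for no $\varepsilon>0$ can one decide in $O(N^{n-k-\varepsilon})$ time whether the optimal value of (AMH) is less than a given number. This holds even for rational inputs whose numerators and denominators have $O(\log N)$ digits. If $k\ge1$, it holds even for unit weights.*

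*Proof.* Suppose that such an algorithm exists, with $\varepsilon\le1$. Choose $\varepsilon_1\in(0,1)$ with $(1/m+\varepsilon_1)(m-\varepsilon)<1$, and let $\delta$ be given by Lemma 5 for $\varepsilon_1$. Choose the basis $y_0,\dots,y_m$ to be rational.

*Short clauses.* Consider a formula as in Lemma 5 and an integer $t$ with $0\le t\le\mu$. We want to decide whether $\mathrm{opt}\le t$.

Apply Lemma 3 to $R$ and $T$ with $\eta=2^{-O(\nu)}$, and subtract $\eta(t+\frac12)$ from the resulting hinge sum. We obtain a hinge sum $G$ with

$$\min_Z\,(G-\tau^2)=\eta\Big(\min_\Gamma\,(R-T)-t-\tfrac12\Big).$$

Next apply Lemma 4 with $\rho=2^{-O(\nu)}$ so small that the error in (3) is at most $\eta/16$. It follows that:

- if $\mathrm{opt}\le t$, then $\Delta(z)\le-\frac38\eta$ for some $z\in\Gamma$;
- if $\mathrm{opt}>t$, then $\Delta(z)\ge\frac38\eta+|z-z'|_1$ for all $z\in\mathbb{R}^m$.

The number $N$ of functions $\lambda_i$ satisfies $K-1\le N=O(2^{(1/m+\varepsilon_1)\nu})$.

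Replace $C$ and the coefficients $x_i,\omega_i$ of the $\lambda_i$ by multiples of $2^{-L'}$, with errors $O(2^{-L'})$. If $k=0$, choose a nonzero multiple for each $\omega_i$. This changes $\Delta(z)$ by

$$O\big(N2^{-L'}(K+|z-z'|_1)\big),$$

which is at most $\eta/8+|z-z'|_1$ for a suitable $L'=O(\nu)$. The sign of $\inf\Delta$ is therefore preserved.

The rounded functions define an instance of (AMH), with unit weights if $k\ge1$. By (4), its optimal value is less than the rounded $C$ if and only if $\mathrm{opt}\le t$. All its numbers have $O(\nu)=O(\log N)$ digits. The explicit constructions in Lemmas 3 and 4 amplify errors in their data by at most $2^{O(\nu)}$, so the instance can be computed in time $2^{(1/m+\varepsilon_1)\nu}\nu^{O(1)}$.

Binary search over $t$ now determines $\mathrm{opt}$ in time $O(2^{(1-\varepsilon_2)\nu})$ for some $\varepsilon_2\in(0,\frac12)$.

*Arbitrary clauses.* We use Schuler's width reduction [Sch], which was applied to Max-SAT in [SST]. If $\mu>2^{\delta\nu/2}$, exhaustive search takes time $(\mu+\nu)^{O(1)}$. Otherwise put $w=\lfloor\delta\nu/2\rfloor$. We may assume that $\nu$ is large and that no clause contains a variable twice.

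As long as at least $\nu/2$ variables remain and some clause has more than $w$ literals, select $w$ of its literals and branch:

1. shorten the clause to these literals; or
2. set all these literals to false and simplify, keeping empty clauses.

Neither branch decreases the optimum. An optimal assignment keeps its value in the first branch if it satisfies a selected literal, and in the second otherwise. So the optimum is the smaller of the two new optima.

A path in the branching tree has at most $\mu$ steps of the first kind and $O(1/\delta)$ steps of the second kind. The tree thus has $(\mu+\nu)^{O(1)}$ nodes. A leaf with fewer than $\nu/2$ variables is solved by exhaustive search. Every other leaf satisfies the assumptions of Lemma 5. The total time is $2^{(1-\varepsilon_2)\nu}(\mu+\nu)^{O(1)}$, contrary to the hypothesis. □

We can now classify the norms that are *semialgebraic over $\mathbb{Q}$*, that is, whose unit ball is a finite Boolean combination of polynomial inequalities with rational coefficients.

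**Theorem 2.** *Let $\gamma$ be semialgebraic over $\mathbb{Q}$, let $\mathcal{P}$ be rational, and let $n-k\ge2$.*

1. *If $\gamma^0$ is polyhedral on $S$, then (AMH) can be solved in $O(N)$ time.*
2. *Otherwise it can be solved in $O(N^{n-k})$ time. Under the Max-SAT Hypothesis, it cannot be solved in $O(N^{n-k-\varepsilon})$ time for any $\varepsilon>0$.*

*Proof.* By quantifier elimination, $\gamma^0$ is semialgebraic over $\mathbb{Q}$. Hence two quotients of the form (1), or one quotient and a number, can be compared in constant time once the numerators are known. Lemma 1 gives the upper bounds. Moreover, an optimal hyperplane answers the decision problem of Theorem 1 in $O(N)$ further time. It remains to show that $\gamma$ is curved in the second case.

There are finitely many connected open subsets of $S$, with dense union, on each of which $\gamma^0|_S$ is $C^3$ [BCR]. Suppose that its Hessian vanishes on all of them. Then $\gamma^0$ is affine on each set, and linear there by homogeneity. By convexity each of these linear functions is at most $\gamma^0$ on $S$. By density $\gamma^0$ is their maximum, so it is polyhedral on $S$.

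In the second case the Hessian is therefore positive semidefinite and nonzero on some nonempty open set. Rational points are dense in $S$, so (2) holds for some rational $u$ and $v$. The numbers $c_0,c_1,c_2$ are definable over $\mathbb{Q}$. They are thus algebraic, and can be approximated in polynomial time. □

Two consequences are worth recording.

- The dual of a smooth norm has a strictly convex unit ball, and $\dim S\ge2$. Every smooth norm that is semialgebraic over $\mathbb{Q}$ therefore belongs to the second case.
- For $k=0$ the weights cannot be dropped. With unit weights, the planar Euclidean problem takes $O(N^{4/3}\log^{O(1)}N)$ time by [YKII] and [D]. For $n\ge3$ and curved norms, however, the hypothesis still excludes $O(N^{n-1-\varepsilon})$ time with unit weights. To see this, apply Theorem 1 with $\mathcal{P}=\{0\}$, add $-q$ for every $q\in\mathcal{Q}$, and remove the anchor. Since $|\langle s,q\rangle+b|+|\langle s,q\rangle-b|\ge2|\langle s,q\rangle|$, with equality for $b=0$, the optimal value doubles.

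## 5. Median Hyperplanes and Smooth Norms

The algorithm of [S] accepts any norm that can be evaluated, and for smooth norms it lists all optimal hyperplanes. In this setting no complexity hypothesis is needed. We use the fact that a norm is smooth if and only if its dual unit ball is strictly convex.

**Theorem 3.** *Let $\mathcal{P}$ be given, with $n-k\ge2$.*

1. *There is a smooth norm for which instances of (AMH) with at most $N$ weighted points can have $\Omega(N^{n-k})$ optimal hyperplanes, with positive optimal value.*
2. *Every deterministic algorithm that solves (AMH) for all smooth norms, and accesses the norm only by evaluating $\gamma$ and $\gamma^0$, makes $\Omega(N^{n-k})$ evaluations in the worst case.*

*Proof.* Choose orthonormal vectors $u,v\in S$, and let $|\cdot|$ be the Euclidean norm. Let $\mathcal{C}$ be the convex hull of the two balls of radius $\frac12$ centered at $\pm u/2$, and put

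$$\mathcal{E}=\{tu+x:\ x\perp u,\ t^2/4+16|x|^2\le1\}.$$

Let $\gamma^0$ have unit ball $\mathcal{C}\cap\mathcal{E}$. The ellipsoid $\mathcal{E}$ misses the cylindrical part of $\partial\mathcal{C}$. The boundary of the intersection therefore lies on two spheres and $\partial\mathcal{E}$, and contains no segment. Thus $\gamma$ is smooth.

If $x\perp u$ and $|x|\le\frac18$, the point $(u+x)/(1+|x|^2)$ lies in $\mathcal{E}$ and on the outer hemisphere around $u/2$. Hence

$$\gamma^0(u+x)=1+|x|^2 .$$

In particular (2) holds with $c_0=c_2=1$ and $c_1=0$.

Choose $y_2,\dots,y_m$ as a basis of $\{(s,b)\in V:s\perp u,v\}$. If $k=0$, this space contains $(0,1)$, and we arrange that $\sum_{j\ge2}j\,y_j=(0,1)$. For small $\rho$, equation (3) becomes the identity

$$E(z)=A_0(z)+\tau(z)^2+\rho^4\Big|\sum_{j\ge2}z_js_j\Big|^2\qquad\text{on }Z.$$

Apply Lemma 3 with $R=0$, $T=-|\sum_{j\ge2}z_js_j|^2$, and $\eta=\rho^4$, and then apply Lemma 4. The height of $G$ is $O(K^2)$ regardless of $\rho$, so both lemmas apply when $\rho$ is small enough. We obtain $O(K)$ functions $\lambda_i$ such that $\Delta\ge0$ on $\mathbb{R}^m$ and $\Delta=0$ on $\Gamma$. Discard those that vanish identically.

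If $k=0$, we must check that $\omega_i=\lambda_i(0,1)\ne0$. Define $e\in\mathbb{R}^m$ by $e_j=j$ for $j\ge2$ and $e_1=-r_1(e)$. This is possible because $r_1$ does not involve the first coordinate. Then

$$-\tfrac1{16}\le e_1<0,\qquad \tau(e)=0,\qquad y(e)-y(0)=\rho^3(0,1).$$

By construction, the linear part of each $\lambda_i(y(z))$ is a nonzero multiple of some $z_j$, $z_j+4r_j$, or $z_j\pm z_l$ with $j<l$. None of these forms vanishes at $e$, so $\omega_i\ne0$.

We thus have an instance with $O(K)$ points. By (4), the $(K+1)^m$ hyperplanes given by $y(z)$, $z\in\Gamma$, are all optimal, with value $C>0$. Their normal vectors are pairwise nonparallel, since $\langle s(z),u\rangle=1$, $\langle s(z),v\rangle=\rho\tau(z)$, and $\tau$ is injective on $\Gamma$. This proves the first part.

For the second part, run the algorithm on this instance with this norm. We *mark* the following nonzero vectors:

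- every $s\ne0$ at which $\gamma^0$ is evaluated;
- for every $x\ne0$ at which $\gamma$ is evaluated, a vector $s_x$ with $\gamma^0(s_x)=1$ and $\langle s_x,x\rangle=\gamma(x)$;
- a normal vector of the output.

Suppose that there are fewer than $(K+1)^m-1$ evaluations. Then some $\bar s=s(\bar z)$ with $\bar z\in\Gamma$ is parallel to no marked vector. Choose $\bar x$ with $\gamma(\bar x)=1$ and $\langle\bar s,\bar x\rangle=\gamma^0(\bar s)$. Strict convexity gives $|\langle s,\bar x\rangle|<\gamma^0(s)$ for every marked $s$. For small $\sigma>0$, the norm

$$\tilde\gamma^0(s)=\max\big\{\gamma^0(s),\ |\langle s,\bar x\rangle|+\sigma\gamma^0(s)\big\}$$

therefore agrees with $\gamma^0$ at all marked vectors. Both norms inside the maximum have strictly convex unit balls, so the dual $\tilde\gamma$ of $\tilde\gamma^0$ is smooth.

We have $\tilde\gamma\le\gamma$, and $\tilde\gamma(x)\ge\langle s_x,x\rangle=\gamma(x)$ at each evaluated $x\neq0$. The algorithm thus receives the same answers for $\tilde\gamma$ and returns the same hyperplane, whose value is still $C$. But the hyperplane given by $y(\bar z)$ now has value $C/(1+\sigma)$, a contradiction. □

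## 6. Conclusion

Lemma 1 and Theorem 3 show that the deterministic complexity of (AMH) is $\Theta(N^{n-k})$ when $n-k\ge2$ and the norm and its dual are given by an oracle. For the distances most often used in location theory, Theorem 2 gives the following.

**Corollary 1.** *Let $\mathcal{P}$ be rational, let $n-k\ge2$, and let distances be measured by the $\ell_p$ norm for a fixed rational $p$ with $1<p<\infty$. An anchored median hyperplane can be found in $O(N^{n-k})$ time, and under the Max-SAT Hypothesis the exponent cannot be reduced. In particular, under this hypothesis the optimal exponent is $2$ for the weighted Euclidean median line in the plane, and $n$ for the weighted Euclidean median hyperplane in $\mathbb{R}^n$.*

Our results do not determine the exponent for the unrestricted problem with unit weights, for fixed norms that are neither curved nor have a dual that is polyhedral on $S$, or for the center problem of [S].

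## References

[BCR] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer-Verlag, Berlin, 1998.

[BEG⁺] M. Bern, D. Eppstein, L. Guibas, J. Hershberger, S. Suri, and J. Wolter. The centroid of points with approximate weights. In *Proceedings of the 3rd European Symposium on Algorithms*, LNCS 979, pages 460–472, 1995.

[CDL⁺] M. Cygan, H. Dell, D. Lokshtanov, D. Marx, J. Nederlof, Y. Okamoto, R. Paturi, S. Saurabh, and M. Wahlström. On problems as hard as CNF-SAT. *ACM Transactions on Algorithms*, 12(3):41, 2016.

[D] T.K. Dey. Improved bounds for planar $k$-sets and related problems. *Discrete & Computational Geometry*, 19:373–382, 1998.

[DFG⁺] A. Das, V. Froese, M. Grillo, D. Gupta, C. Hertrich, T.J. Logarajah, G. Loho, M. More, and M. Stargalla. Parameterized complexity of $L_p$-Lipschitz constants for input convex neural networks and $L_p$-norm maximization over zonotopes. arXiv:2608.24865, 2026.

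[EOS] H. Edelsbrunner, J. O'Rourke, and R. Seidel. Constructing arrangements of lines and hyperplanes with applications. *SIAM Journal on Computing*, 15:341–363, 1986.

[ESS] H. Edelsbrunner, R. Seidel, and M. Sharir. On the zone theorem for hyperplane arrangements. *SIAM Journal on Computing*, 22:418–429, 1993.

[FGHS] V. Froese, M. Grillo, C. Hertrich, and M. Stargalla. Parameterized hardness of zonotope containment and neural network verification. arXiv:2509.22849, 2025.

[H] S. Har-Peled. How to get close to the median shape. *Computational Geometry*, 36:39–51, 2007. Also arXiv:2601.12529.

[HII⁺] M.E. Houle, H. Imai, K. Imai, J.-M. Robert, and P. Yamamoto. Orthogonal weighted linear $L_1$ and $L_\infty$ approximation and applications. *Discrete Applied Mathematics*, 43:217–232, 1993.

[KM] N.M. Korneenko and H. Martini. Hyperplane approximation and related topics. In J. Pach, editor, *New Trends in Discrete and Computational Geometry*, pages 135–162. Springer-Verlag, 1993.

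[LC] D.T. Lee and Y.T. Ching. The power of geometric duality revisited. *Information Processing Letters*, 21:117–122, 1985.

[M] O.L. Mangasarian. Arbitrary-norm separating plane. *Operations Research Letters*, 24:15–23, 1999.

[MBD⁺] MIT Hardness Group, J. Brunner, E.D. Demaine, F. Frei, T. Gomez, M. Hecher, J. Li, and J. Lynch. ETH is dead, long live SH. arXiv:2611.02650, 2026.

[MS] H. Martini and A. Schöbel. Median hyperplanes in normed spaces—a survey. *Discrete Applied Mathematics*, 89:181–195, 1998.

[MT] N. Megiddo and A. Tamir. Finding least-distances lines. *SIAM Journal on Algebraic and Discrete Methods*, 4:207–211, 1983.

[PC] F. Plastria and E. Carrizosa. Gauge distances and median hyperplanes. *Journal of Optimization Theory and Applications*, 110:173–182, 2001.

[RWZ] T. Rörig, N. Witte, and G.M. Ziegler. Zonotopes with large 2D-cuts. *Discrete & Computational Geometry*, 42:527–541, 2009.

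[S] A. Schöbel. Anchored hyperplane location problems. *Discrete & Computational Geometry*, 29:229–238, 2003.

[Sch] R. Schuler. An algorithm for the satisfiability problem of formulas in conjunctive normal form. *Journal of Algorithms*, 54:40–44, 2005.

[SST] T. Sakai, K. Seto, and S. Tamaki. Solving sparse instances of Max SAT via width reduction and greedy restriction. *Theory of Computing Systems*, 57:426–443, 2015.

[W] G.O. Wesolowsky. Location of the median line for weighted points. *Environment and Planning A*, 7:163–170, 1975.

[YKII] P. Yamamoto, K. Kato, K. Imai, and H. Imai. Algorithms for vertical and orthogonal $L_1$ linear approximation of points. In *Proceedings of the 4th Symposium on Computational Geometry*, pages 352–361, 1988.

[Z] E. Zemel. An $O(n)$ algorithm for the linear multiple choice knapsack problem and related problems. *Information Processing Letters*, 18:123–128, 1984.
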